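# Conserved Subspaces and Iteration Lower Bounds for Data-driven Multivariable Control by Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex-concave iteration of Karimi and Kammer computes multivariable controllers from frequency responses. Its stability constraint, imposed at all frequencies, is shown to conserve a nontrivial subspace whenever the plant has a pole on the unit circle whose leading coefficient lacks full row rank. With a full numerator and a fixed degree, almost no initial controller then leads to a strict local optimum. With a diagonal denominator, a $2\times2$ example has, at every order, a non-stationary fixed point that is suboptimal by an arbitrary factor.

For stable plants with condition number $\kappa$, the same mechanism gives lower bounds on the number of iterations. Order $\kappa$ iterations are needed in an example with four models and integral action, whatever the controller orders. Order $\kappa^2$ are needed in an example with a static decentralized controller. The exponent 2 matches an upper bound for mixed sensitivity problems with invertible weights and bounded closed-loop gains. For these problems, a different linear matrix inequality is given whose bound does not contain $\kappa$.

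## 1. Introduction

Fixed-structure controllers can be tuned from a frequency response by solving a sequence of linear matrix inequalities (LMIs), each an inner approximation of the design problem around the current controller. The value of such a method depends on where the sequence can go and how fast. Integrators, resonances and ill-conditioning make a multivariable plant much stronger in some directions than in others, so their effect on the iteration is of practical interest.

Iterated linearization of a quadratic matrix inequality is used for linearly parameterized controllers in [1] and for PID control of stable plants in [2]. Karimi and Kammer [3] extend it to matrix fractions, $H_2$ and $H_\infty$ criteria and multimodel uncertainty, and they allow plant poles on the stability boundary. Their preprint states convergence to a local optimum, and the journal version to a local optimum or a saddle point. Generalized plants are treated in [4], and optimality in the limit of high controller order is studied in [5]. The recent extensions [6, 7] assume a bounded frequency response.

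Convergence to stationary points is proved for convex-concave matrix inequalities under regularity assumptions in [8], and for a state-space iteration in [9, Theorem 4.4]. The speed of a convex-concave procedure is known to depend on the decomposition [10]. To our knowledge, no invariant and no iteration lower bound has been published for the method of [3].

This paper shows that the stability LMI of [3] can hide equality constraints on the controller (Theorem 1). As a result, the convergence statement fails for plants that [3] admits (Corollary 1 and Theorem 2). Excluding boundary poles does not remove the difficulty: stable ill-conditioned plants can require order $\kappa$ iterations at every controller order (Theorem 3, four models), and order $\kappa^2$ for a fixed structure (Theorem 4, one model). For mixed sensitivity with invertible weights, a matching upper bound is proved, and another linearization removes the factor $\kappa^2$ (Theorem 5).

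The results concern discrete-time systems and constraints imposed at all frequencies. The upper bounds concern stationarity, not global optimality. No numerical experiments are reported.

## 2. Preliminaries

Let $\lambda=z^{-1}$. The plant $G$ is a proper real-rational $n\times m$ matrix, or a finite family of such models. In the second case every constraint is imposed for every model, and the model index is usually omitted. The set $\Omega$ consists of the frequencies at which no model has a pole.

The controller is $K=XY^{-1}$, where $X,Y\in RH_\infty$ are stable and proper and $Y(\infty)$ is invertible. The polynomial matrices of [3], of any order, have this form after division by a power of $z$. Put
$$
Z=\begin{bmatrix}X\\Y\end{bmatrix},\quad M=[\,G\;\;I\,],\quad P=MZ,\quad W=\operatorname{diag}(W_2,W_1),\quad F=WZ .
$$
The weights are stable, square and invertible on the unit circle.

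We call $Z$ *stabilizing* if $P^{-1}M\in RH_\infty$. This means that $X,Y$ are right coprime and the loop is internally stable. With $S=(I+GK)^{-1}$, the mixed sensitivity function and the cost are
$$
T=FP^{-1}=\begin{bmatrix}W_2KS\\W_1S\end{bmatrix},\qquad J(Z)=\max_{\text{models}}\|T\|_\infty^2 .
$$
The $H_2$ norm replaces the $H_\infty$ norm only where this is stated.

The subscript $c$ marks the current stabilizing controller. Two ratios will be used:
$$
U=PP_c^{-1},\qquad V=P_c^{-1}P=(P_c^{-1}M)Z .
$$
They are similar matrices on $\Omega$. The ratio $V$ is always stable, but $U$ need not be. The stability constraint of [3] is
$$
P^*P_c+P_c^*P\succeq0,\quad\text{equivalently}\quad U+U^*\succeq0,\qquad \forall\omega\in\Omega . \tag{1}
$$
The performance constraint is
$$
\begin{bmatrix}\Psi&F^*\\F&\Gamma\end{bmatrix}\succeq0,\qquad \Psi=P^*P-(P-P_c)^*(P-P_c),\qquad\forall\omega\in\Omega, \tag{2}
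$$
where $\Psi$ is affine in $Z$. For $H_\infty$ design, $\Gamma=\gamma I$ and the objective is $\gamma$. For $H_2$ design, $\Gamma(\omega)$ is Hermitian and the objective is the largest mean of $\operatorname{tr}\Gamma$ over the models. Constraint (2) implies $TT^*\preceq\Gamma$ and $U+U^*\succeq I$, hence (1).

In [3] the inequalities are strict and finitely many further frequencies are omitted. By continuity, those versions imply the ones above.

**Definition 1.** A *chain* is a sequence $Z_0,Z_1,\dots$ of stabilizing factors in which each pair $(Z_c,Z)=(Z_k,Z_{k+1})$ satisfies (1). It is a *descent chain* if each pair satisfies (2) with $\Gamma=\gamma I$ and $\gamma\le J(Z_k)$.

A lower bound for chains does not depend on the solver, and it remains valid when further constraints are added. The following lemma is the winding-number argument of [3].

**Lemma 1.** *If the eigenvalues of $V$ have positive real parts on the whole unit circle, then $Z$ is stabilizing. In particular, every solution of (2) is stabilizing.*

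**Proof:** For $0\le t\le1$, the function $\det((1-t)I+tV)$ does not vanish on the circle. Hence $\det V$ has winding number zero, and $V^{-1}\in RH_\infty$. Thus $P^{-1}M=V^{-1}P_c^{-1}M$ is stable. Under (2), the real parts are at least $1/2$ on $\Omega$, and by continuity on the whole circle. ∎

## 3. Poles on the Stability Boundary

### 3.1 A conserved subspace

Let $z_0$ be a pole of $G$ of order $l$ on the unit circle. Define
$$
R=\lim_{z\to z_0}(z-z_0)^lG(z),\qquad r=\operatorname{rank}R,\qquad \mathcal N(Z)=\ker RX(z_0)\subset\mathbb C^n .
$$

**Theorem 1.** *Let $Z_c$ and $Z$ be stabilizing and satisfy (1). Then:*

1. *$\|U\|\le2n\|V\|$ at every $\omega\in\Omega$, so $U$ has no pole on the unit circle.*
2. *$\mathcal N(Z)=\mathcal N(Z_c)$, and this subspace has dimension $n-r$.*

*Remark:* The second statement restricts the iteration when $r<n$. This happens when only some output directions integrate, or when a plant with several outputs has a simple undamped mode. It never happens for a single output.

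**Proof:** Write $U=A+jB$ with $A,B$ Hermitian. By (1), $A\succeq0$. Since $U$ and $V$ are similar, the Frobenius norms satisfy
$$
\|A\|_F\le\operatorname{tr}A=\operatorname{Re}\operatorname{tr}V,\qquad \|A\|_F^2-\|B\|_F^2=\operatorname{Re}\operatorname{tr}V^2 .
$$
Therefore $\|U\|_F^2=\|A\|_F^2+\|B\|_F^2\le(2n^2+n)\|V\|^2$. The rational matrix $U$ is thus bounded on $\Omega$, which proves the first statement.

Multiply the identities $G=P(P^{-1}G)$ and $P=UP_c$ by $(z-z_0)^l$ and let $z\to z_0$. This gives
$$
R=RX(z_0)\,(P^{-1}G)(z_0),\qquad RX(z_0)=U(z_0)\,RX_c(z_0).
$$
By the first identity, $\dim\mathcal N(Z)=n-r$ for every stabilizing $Z$. By the second, $\mathcal N(Z_c)\subset\mathcal N(Z)$. The two subspaces are therefore equal. ∎

**Remark 1:** The same limit applied to $PP^{-1}=I$ gives
$$
\operatorname{range}P^{-1}(z_0)\subset\mathcal N(Z). \tag{3}
$$
If all boundary poles are simple, no other equalities are hidden in (1). Indeed, suppose that $RX(z_0)$ vanishes on $\mathcal N(Z_c)$ at each of them. By (3), the residues $RX(z_0)P_c^{-1}(z_0)$ of $U$ vanish. Hence $Z_c+t(Z-Z_c)$ satisfies (1) for all small $|t|$.

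**Corollary 1.** *Assume $r<n$. Let $X$ range over all polynomial matrices in $\lambda$ of degree at most $p$, and $Y$ over an affine set of such matrices with $Y(\infty)=I$. For almost every stabilizing $Z_0$, no chain in this class starting at $Z_0$ accumulates at a strict local minimizer of the $H_\infty$ or $H_2$ cost.*

**Proof:** Let a chain accumulate at a stabilizing $Z_*$. Passing to the limit in $RX_k(z_0)\mathcal N(Z_0)=0$ and comparing dimensions gives $\mathcal N(Z_0)=\mathcal N(Z_*)$. Thus $Z_0$ satisfies the nontrivial linear equation $RX_0(z_0)\mathcal N(Z_*)=0$, which defines a null set.

Each strict local minimizer is the unique minimizer in some ball with rational centre and radius. There are therefore only countably many of these null sets. ∎

### 3.2 Diagonal denominators

A diagonal $Y$ is suggested in [3] and used in its experiment. With this structure, raising the order does not always help. Let $0<\epsilon\le1/20$ and
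$$
G=\begin{bmatrix}\frac1{z-1}&0\\0&1\end{bmatrix},\quad
W_1=f\begin{bmatrix}1&1\\0&\epsilon\end{bmatrix},\quad
W_2=\begin{bmatrix}\epsilon&0\\0&1\end{bmatrix},\quad
f=\frac{\epsilon}{1-(1-\epsilon)\lambda}.
$$

**Theorem 2.** *Let $\bar J=(1+\epsilon^2)/(2+\epsilon^2)$, so that $\bar J>1/2$.*

1. *Every chain with diagonal $X_0$ and diagonal $Y_0,Y_1,\dots$, of arbitrary orders, has $J(Z_k)\ge\bar J$ for all $k$. The later numerators may be full.*
2. *A static controller achieves $J\le13\epsilon^2$.*
3. *The factors $X_c=\operatorname{diag}(1,1+\epsilon^2)$, $Y_c=I$ are an optimal solution of their own convex problem (2), over full $X$ and diagonal $Y$ of any order. Yet $J$ has a negative directional derivative there along static controllers.*

**Proof:** Here $z_0=1$ and $R=e_1e_1^T$. Theorem 1 gives $\mathcal N(Z_k)=\operatorname{span}e_2$ for all $k$. By (3) and $S=YP^{-1}$, every controller of the chain has $S(1)e_2=se_2$ for some real $s$. The identity $S+GKS=I$ gives $(KS)_{22}(1)=1-s$. Hence
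$$
J\ge\|T(1)e_2\|^2\ge(1+\epsilon^2)s^2+(1-s)^2\ge\bar J .
$$

For the other statements, take $0\le\tau\le1$, $0<s\le1$ and
$$
K=\begin{bmatrix}1&\tau\\0&s^{-1}-1\end{bmatrix},\qquad\text{so that}\qquad S=\begin{bmatrix}1-\lambda&-\tau s\lambda\\0&s\end{bmatrix}.
$$
Both $S$ and $SG$ are stable, so $K$ is stabilizing. Put $u=|1-\lambda|^2\in[0,4]$ and $\phi=s^2((1-\tau)^2+\epsilon^2)$. On the unit circle,
$$
|f|^2=\frac{\epsilon^2}{\epsilon^2+(1-\epsilon)u}\ge\frac{\epsilon^2}4,
$$
$$
\|T\|_F^2=(1-s)^2+\phi|f|^2+u\left[|f|^2(1+\tau s^2)+\epsilon^2(1+\tau^2s^2)\right]. \tag{4}
$$
For $\tau=s=1$, the bound $u|f|^2\le2\epsilon^2$ shows that (4) is at most $13\epsilon^2$.

Now let $s=1/(2+\epsilon^2)$ and $\tau\le1/2$. Then $\phi\ge0.06$, and
$$
\phi|f|^2=\phi-\phi(1-\epsilon)\epsilon^{-2}u|f|^2\le\phi-22u|f|^2 .
$$
The last term of (4) is at most $10u|f|^2$. So (4) is largest at $\omega=0$, where $T$ has rank one. Consequently
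$$
J=(1-s)^2+s^2\big((1-\tau)^2+\epsilon^2\big).
$$
At $\tau=0$ this equals $\bar J$ and has slope $-2s^2<0$. The controller at $\tau=0$ is feasible in its own problem with $\gamma=\bar J$. By Lemma 1 and the first statement, no smaller $\gamma$ is feasible. ∎

## 4. Lower Bounds for Stable Plants

### 4.1 Size of one step

The conservation law has a quantitative form at any single frequency. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $M$ at some $\omega\in\Omega$. Write $M=O\Sigma\tilde M$, where $O$ is unitary, $\Sigma=\operatorname{diag}(\sigma_i)$ and $\tilde M$ has orthonormal rows. For $0<r<n$, let $\hat M$ consist of the first $r$ rows of $\tilde M$.

**Proposition 1.** *Suppose that, at this frequency, (1) holds and $Z$, $Z_c$, $P^{-1}M$, $P_c^{-1}M$ have norm at most $b$. Then every unit vector of $\ker\hat MZ_c$ lies within $2nb^4\sigma_{r+1}/\sigma_r$ of $\ker\hat MZ$.*

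**Proof:** The first estimate of Theorem 1 is pointwise and gives $\|U\|\le2nb^2$. For such a vector $\xi$,
$$
\sigma_r\|\hat MZ\xi\|\le\|P\xi\|\le2nb^2\|P_c\xi\|\le2nb^3\sigma_{r+1}.
$$
Since $P^{-1}M=(\tilde MZ)^{-1}\tilde M$, the singular values of $\tilde MZ$ are at least $1/b$. The same holds for the $r$ singular values of $\hat MZ$, and the claim follows. ∎

**Remark 2:** This also applies on a frequency grid. For a simple integrator with residue of rank $r<n$, the ratio $\sigma_{r+1}/\sigma_r$ at the lowest grid frequency $\omega_1$ is $O(\omega_1)$. Extending the grid towards zero therefore tightens the restriction on each step.

### 4.2 Multimodel uncertainty

The subspace of Proposition 1 depends on the factorization of $K$, so a full denominator of high order might compensate for it. Four lines in a plane, however, have a cross-ratio that no change of factorization affects. The next example is built on this fact.

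Let $\kappa\ge100$, $a=1-1/\kappa$ and $0<\epsilon\le\delta=1/100$. In $\mathbb R^2$, take $u_1=e_1$, $u_2=e_2$, $u_3=(e_1+e_2)/\sqrt2$ and $B=e_1e_2^T$. With $D_i=(zI-au_iu_i^T)^{-1}$, define
$$
G_i=D_i\,[\,I\;\;0\,]\quad(i=1,2,3),\qquad G_4=D_1\,[\,I\;\;B\,].
$$
These are stable second-order models with two outputs and four inputs. Their static gains have condition numbers of order $\kappa$. The weights $W_1=\epsilon I$ and $W_2=\operatorname{diag}(\epsilon I,I)$ make the last two inputs expensive. Consider the PI controllers
$$
Z(\theta):\qquad X=x\begin{bmatrix}I\\\theta I\end{bmatrix},\quad Y=yI,\qquad x=1-\tfrac34\lambda,\quad y=1-\lambda .
$$

**Theorem 3.**

1. *For $0\le\theta\le\delta$, $Z(\theta)$ is stabilizing and has cost at most $1/4$. Moreover, $J(Z(0))\le710\epsilon^2$.*
2. *Let a chain start at $Z(\delta)$, keep integral action ($Y_k(1)=0$) and keep $J(Z_k)\le1/4$. Its factors may be full and of arbitrary orders. Then*
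$$
J(Z_k)\ge400^{-2}\qquad\text{for all }k\le\kappa/4200 .
$$
3. *Some such chain reaches $Z(0)$ in $\lceil\kappa/25\rceil$ steps.*

*Remark:* The constants in the second statement do not depend on $\epsilon$. The cost can thus exceed the optimum by an arbitrary factor for order $\kappa$ iterations. Every descent chain from $Z(\delta)$ satisfies the cost assumption.

**Proof:** *Statement 1.* Put $\bar P_i=yI+xD_i$. In an orthonormal basis that starts with $u_i$, this matrix is $\operatorname{diag}(\pi_a/(1-a\lambda),\pi_0)$, where
$$
\pi_a=(1-\lambda/2)^2+\kappa^{-1}\lambda(1-\lambda),\qquad \pi_0=1-\tfrac34\lambda^2 .
$$
For $|\lambda|\le1$ we have $|\pi_a|\ge1/5$ and $|\pi_0|\ge1/4$. Hence $\bar P_i^{-1}$ is stable with norm at most $10$. The controller $Z(\theta)$ gives
$$
P_i=\bar P_i\quad(i\le3),\qquad P_4=\bar P_1(I+\theta hB),\qquad h=\lambda x/\pi_a,\quad |h|\le9 . \tag{5}
$$
Since $B^2=0$, $P_4^{-1}$ is stable with norm at most $10(1+9\theta)$. Also $F^*F=\nu I$, where $\nu=(\epsilon^2+\theta^2)|x|^2+\epsilon^2|y|^2$. The two cost bounds follow from $|x|\le7/4$ and $|y|\le2$.

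*Statement 2.* All matrices are now evaluated at $z=1$, where $Y=0$ and $D_i=I+(\kappa-1)u_iu_i^T$. The upper block $A$ of $X$ is invertible because $P_1=D_1A$. Write the lower block as $\Theta A$.

For $i=1,2$, the matrix $T_i$ contains the block $\Theta D_i^{-1}$. Both columns of $\Theta$ therefore have norm at most $\sqrt J\le1/2$. Thus
$$
P_4=D_1\operatorname{diag}(\alpha,1)L(\rho)A,\qquad L(\rho)=\begin{bmatrix}1&\rho\\0&1\end{bmatrix},
$$
where
$$
\alpha=1+\Theta_{21}\ge\tfrac12,\qquad \rho=\Theta_{22}/\alpha,\qquad|\rho|\le2\sqrt J\le1 . \tag{6}
$$
The number $\rho$ is the cross-ratio mentioned above. We show that it changes by at most $21/\kappa$ in one step.

Mark the next controller with a prime and set $g=A'A^{-1}$. A real $2\times2$ matrix with $U+U^T\succeq0$ has a nonnegative diagonal and satisfies
$$
|U_{12}+U_{21}|\le\operatorname{tr}U . \tag{7}
$$
Apply this to $U_i=D_igD_i^{-1}$ in an orthonormal basis $(u_i,\bar u_i)$:
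$$
|\kappa\,u_i^Tg\bar u_i+\kappa^{-1}\bar u_i^Tgu_i|\le\operatorname{tr}g,\qquad i=1,2,3 .
$$
The cases $i=1,2$ give $g_{11},g_{22}\ge0$ and
$$
(\kappa-\kappa^{-1})\max(|g_{12}|,|g_{21}|)\le\operatorname{tr}g .
$$
As $g\ne0$, its trace is positive. All inequalities used here are homogeneous in $g$, so we may assume $g_{11}=1+g_0$ and $g_{22}=1-g_0$. The case $i=3$ then reads
$$
\left|(\kappa+\kappa^{-1})g_0+\tfrac12(\kappa-\kappa^{-1})(g_{21}-g_{12})\right|\le2 .
$$
Hence $|g_0|$, $|g_{12}|$ and $|g_{21}|$ are at most $4/\kappa$.

For the fourth model, $U_4=D_1\operatorname{diag}(\alpha',1)H\operatorname{diag}(1/\alpha,1)D_1^{-1}$ with $H=L(\rho')gL(-\rho)$. The diagonal entries of $H$ are at most $1.08$, and
$$
H_{21}=g_{21},\qquad H_{12}=\rho'-\rho+g_{12}-(\rho+\rho')g_0-\rho\rho'g_{21}.
$$
Dividing (7) by $\alpha'$ gives
$$
\kappa|H_{12}|\le\frac{H_{11}}\alpha+\frac{H_{22}}{\alpha'}+\frac{|g_{21}|}{\kappa\alpha\alpha'}<5 .
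$$
Thus $|\rho'-\rho|\le(5+4+8+4)/\kappa=21/\kappa$. Initially $\rho=1/100$, so $\rho\ge1/200$ for $k\le\kappa/4200$. By (6), $\sqrt J\ge1/400$.

*Statement 3.* Decrease $\theta$ in steps of at most $1/(4\kappa)$. By (5), $U_i=I$ for $i\le3$, and
$$
U_4=I+(\theta'-\theta)\frac{\lambda x}{(1-a\lambda)\pi_0}B .
$$
The coefficient of $B$ has modulus at most $7/4<2$, so (1) holds. ∎

### 4.3 Fixed-structure controller design

A descent chain is more restricted, because the linearization error at the peak frequency must be covered by the decrease of the cost. This can square the lower bound. Consider the constant plant
$$
G=\kappa vv^T+\bar v\bar v^T,\qquad v=(1,-1)^T/\sqrt2,\quad \bar v=(1,1)^T/\sqrt2,
$$
with $W=I$ and static decentralized controllers $X=K=\operatorname{diag}(x_1,x_2)$, $Y=I$.

**Theorem 4.** *There are constants $c,\kappa_0>0$ with the following property for $\kappa\ge\kappa_0$. The optimal cost is $1/2$, but every descent chain in this class starting at $\operatorname{diag}(2,2/3)$ has $J(Z_k)\ge0.55$ for all $k\le c\kappa^2$.*

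**Proof:** For an input $w$, put $\xi=P^{-1}w$ and $\mu=K\xi$. Then $\xi+G\mu=w$ and $\|Tw\|^2=\|\xi\|^2+\|\mu\|^2$. The choice $w=\bar v$ gives $\bar v^T(\xi+\mu)=1$, and so
$$
\|\xi-\bar v/2\|^2+\|\mu-\bar v/2\|^2\le J-\tfrac12 .
$$
Thus $J\ge1/2$, and $K=I$ attains this value. The same inequality shows that $J\le0.57$ forces $x_i=\mu_i/\xi_i\in[1/8,8]$. Call this box of gains $\mathcal B$.

We have
$$
P^{-1}M=(G^{-1}+K)^{-1}[\,I\;\;G^{-1}],\qquad G^{-1}=\kappa^{-1}vv^T+\bar v\bar v^T. \tag{8}
$$
Hence $P^{-1}M$ and $T$ are smooth in $(K,\kappa^{-1})\in\mathcal B\times[0,1]$. At $\kappa^{-1}=0$ the cost is
$$
J_\infty=\frac{1+\|\zeta\|^2}{(1+\bar v^T\zeta)^2},\qquad \zeta=K^{-1}\bar v . \tag{9}
$$
The initial controller has $J_\infty=9/16<0.57$. For large $\kappa$, the whole chain therefore lies in $\mathcal B$.

Let $q=x_1/x_2$, which initially equals $3$. When $q=3$ we have $(\bar v^T\zeta)^2=\frac45\|\zeta\|^2$, and the Cauchy–Schwarz inequality gives $J_\infty\ge5/9>0.55$. By compactness, $J\ge0.55$ on $\mathcal B$ whenever $|q-3|$ and $\kappa^{-1}$ are small enough. It remains to bound the motion of $q$.

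Consider a step from $K$ to $K'$, with costs $J$ and $J'$. Take a real unit vector $w$ with $\|T'w\|^2=J'$, and define $\xi,\mu$ using $K'$. Put $s=\|G(K'-K)\xi\|$. Evaluating $F'^*F'\preceq\gamma\Psi$ on $\xi$ gives $J'\le J(1-s^2)$. Hence
$$
s^2\le2(J-J'). \tag{10}
$$
With $d_i=1-x_i/x_i'$, the vector $(K'-K)\xi$ has entries $d_i\mu_i$. The form of $G$, the equation $G\mu=w-\xi$ and $\|\xi\|\le1$ give
$$
|d_2\mu_2|\le s,\qquad|d_1\mu_1-d_2\mu_2|\le\sqrt2\,s/\kappa,\qquad|\mu_1-\mu_2|\le3/\kappa .
$$
Since $\|\xi\|\le8\|\mu\|$ and $J'\ge1/2$, we have $\|\mu\|^2\ge1/130$. For $\kappa\ge300$, both $|\mu_i|$ are therefore at least $1/20$. It follows that
$$
|d_1-d_2|\le\frac{|d_1\mu_1-d_2\mu_2|+|d_2||\mu_1-\mu_2|}{|\mu_1|}\le20(\sqrt2+60)\frac s\kappa .
$$
Now $q'-q=(x_1'/x_2)(d_1-d_2)$, so $|q'-q|\le Cs/\kappa$ for an absolute constant $C$. By (10), the sum of $s^2$ over the whole chain is at most $0.14$. After $k$ steps, the Cauchy–Schwarz inequality gives $|q-3|\le C\sqrt k/\kappa$. A sufficiently small $c$ completes the proof. ∎

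## 5. Attainable Convergence Rates

### 5.1 Another linearization

The obstructions above come from requiring positivity of $U$, which is sensitive to the conditioning of the plant. Lemma 1 needs only the eigenvalues of the stable matrix $V$. Let $N=F_c^*F_c$, which is positive definite on the unit circle, and replace (2) by
$$
\begin{bmatrix}NV+V^*N&F^*&NP_c^{-1}\\F&I&0\\P_c^{-*}N&0&\Gamma\end{bmatrix}\succ0\qquad\text{for all }\omega . \tag{11}
$$
Here $\Gamma$ is $n\times n$, and the objective is formed as before. Since $V=P_c^{-1}Y+(P_c^{-1}G)X$, this is an LMI in $(X,Y,\Gamma)$. It uses only frequency responses, and its coefficients remain finite at the poles of $G$.

Constraint (11) amounts to linearizing $P(F^*F)^{-1}P^*$ instead of $P^*P$. The underlying inequality $VQ^{-1}V^*\succeq V+V^*-Q$ is the slack-variable inequality of [11].

### 5.2 Iterative algorithm

Let $Z$ range over a finite-dimensional affine set of factors, and let $\Delta$ range over its directions. In this subsection $J$ is either the $H_\infty$ or the $H_2$ cost, and norms of $T$ are taken accordingly. No side constraints are imposed. In particular, the extra LMI on $Y$ used in [3] is omitted, since Lemma 1 does not need it.

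At a stabilizing $Z_c$, define
$$
\|\Delta\|_c=\max_\omega\|W\Delta N^{-1/2}\|,\qquad
\beta=\sup\|T_cMW^{-1}\|,\qquad
\kappa_c=\sup\frac{\sigma_1(T_c)}{\sigma_n(T_c)},
$$
with suprema over $\Omega$ and the models. The number $\beta$ is the weighted gain of the four closed-loop transfer functions. It is at least one because $T_cMW^{-1}$ is a nonzero projection.

Let $\dot T[\Delta]$ be the derivative of $T$ at $Z_c$. Following the usual criticality measure of composite optimization [12], put
$$
\chi=1-J(Z_c)^{-1/2}\min_{\|\Delta\|_c\le1}\;\max_{\text{models}}\|T_c+\dot T[\Delta]\|\in[0,1].
$$
By convexity, $\chi=0$ exactly when $J$ has no negative directional derivative at $Z_c$. We then call $Z_c$ *stationary*.

**Theorem 5.** *Every solution of (11) is stabilizing and satisfies $T^*T\prec\Gamma$. If $\chi>0$, then:*

1. *Constraint (11) has a solution with objective at most $J(Z_c)\exp(-\chi^2/(100\beta^2))$.*
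2. *If $\kappa_c<\infty$, constraint (2) has a strict solution with objective at most $J(Z_c)\exp(-\chi^2/(16\kappa_c^2\beta^2))$.*

**Proof:** The inequality $NV+V^*N\succ0$ places the eigenvalues of $V$ in the open right half-plane, so Lemma 1 gives stability. For $w\ne0$ and $\xi=P^{-1}w$, we have $V\xi=P_c^{-1}w$. The quadratic form of (11) at $(\xi,-F\xi,-w)$ then equals $w^*\Gamma w-\|Tw\|^2$. This proves $T^*T\prec\Gamma$.

For the two estimates, multiply all controller factors on the right by $N^{-1/2}$ at each frequency. This preserves $T$ and transforms (2) and (11) by congruence. We may thus assume $F_c^*F_c=I$. Then $P_c^{-1}=F_c^*T_c$ has the same singular values as $T_c$.

Let $\Delta$ attain the minimum in the definition of $\chi$. Set $Z=Z_c+t\Delta$, where $t>0$ and $d=\beta t\le1/10$. The matrices $\Phi=F-F_c$ and $E=V-I=F_c^*T_cMW^{-1}\Phi$ have norm at most $d$, so $Z$ is stabilizing by Lemma 1. Moreover,
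$$
T=T_c+(\Phi-F_cE)P_c^{-1}-(\Phi-F_cE)EV^{-1}F_c^*T_c .
$$
The middle term is $t\dot T[\Delta]$, and the last has norm at most $3d^2\|T_c\|$. Convexity gives
$$
\sqrt{J(Z)}\le\sqrt{J(Z_c)}\,(1-t\chi+3d^2). \tag{12}
$$

We next bound the conservatism of each LMI at $Z$. For (11), put $Q=F^*F$ and $\Lambda=Q^{1/2}V^{-1}(V-Q)Q^{-1/2}$. Then
$$
V+V^*-Q=VQ^{-1/2}(I-\Lambda\Lambda^*)Q^{-1/2}V^*,\qquad
\|\Lambda\|\le\frac{(1+d)(3d+d^2)}{(1-d)^2}\le5d .
$$
By the Schur complement, every $\Gamma\succ T^*T/(1-25d^2)$ is feasible.

For (2), put instead $\Lambda=(P-P_c)P^{-1}=P_cEV^{-1}P_c^{-1}$. Then
$$
\Psi=P^*(I-\Lambda^*\Lambda)P,\qquad\|\Lambda\|\le2\kappa_cd .
$$
If $2\kappa_cd<1$, every $\Gamma\succ TT^*/(1-4\kappa_c^2d^2)$ is strictly feasible.

Let $\ell=5$ in the first case and $\ell=2\kappa_c$ in the second. Choose $t=\chi/(5\ell^2\beta^2)$. Since $\ell\ge2$, we have $\ell d\le1/10$, $3d^2\le\frac34\ell^2d^2$ and $\ell^2d^2=t\chi/5$. Every objective value above $J(Z)/(1-\ell^2d^2)$ is feasible. By (12),
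$$
\frac{J(Z)}{1-\ell^2d^2}\le J(Z_c)\,e^{-2t\chi+3\ell^2d^2}
=J(Z_c)\,e^{-0.28\chi^2/(\ell\beta)^2}
<J(Z_c)\,e^{-\chi^2/(2\ell\beta)^2}.
$$
This proves both statements. ∎

**Corollary 2.** *Suppose that each convex problem is solved at least as well as in Theorem 5, and that the iteration stops if $\chi=0$. Put $\mathcal L=\log(J(Z_0)/\inf J)$.*

1. *If $\beta\le\bar\beta$ and $\kappa_c\le\bar\kappa$ along the iteration with (2), then $\chi\le\eta$ is reached within $16\bar\kappa^2\bar\beta^2\mathcal L/\eta^2$ steps.*
2. *If $\beta\le\bar\beta$ along the iteration with (11), then $100\bar\beta^2\mathcal L/\eta^2$ steps suffice.*
3. *With (11), every stabilizing accumulation point is stationary, also for plants with poles on the unit circle.*

**Proof:** Since $MW^{-1}T=I$ on $\Omega$, we have $\inf J>0$. Summing the decreases of $\log J$ gives the first two statements. With (11) it also gives $\sum_k\chi_k^2/\beta_k^2<\infty$. The third statement follows because $\chi$ and $\beta$ are continuous at stabilizing points. ∎

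### 5.3 The examples revisited

**The exponent 2 cannot be lowered.** In the example of Section 4.3, formula (8) shows that $\beta=O(1)$ and $\kappa_c=O(\kappa)$ uniformly on $\mathcal B$. A critical point of (9) satisfies $(1+\bar v^T\zeta)\zeta=(1+\|\zeta\|^2)\bar v$, which forces $\zeta=\bar v$, that is, $K=I$.

The measure $\chi$ is continuous in $(K,\kappa^{-1})$. By compactness, there is therefore $\chi_0>0$ such that $\chi\ge\chi_0$ whenever $0.55\le J\le0.57$ and $\kappa$ is large. By Theorem 4, the iteration with (2) keeps $\chi\ge\chi_0$ for $c\kappa^2$ steps. By Theorem 5, the iteration with (11) brings $J$ below $0.55$ in a number of steps that is bounded independently of $\kappa$.

**One step in place of order $\kappa$.** In the example of Section 4.2, allow $Y(\infty)$ to be any positive multiple of $I$. Theorem 3 grants the same freedom to the original LMI. Take $Z_c=Z(\delta)$ and
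$$
Z=sZ(0),\qquad s=\frac{\delta^2}{10\epsilon^2},\qquad\gamma=\frac{J(Z_c)}s .
$$
Here $N=\nu I$ with $\nu\ge\delta^2|x|^2$. Also $|y|\le2|x|$, because $y=x-\lambda/4$ and $|x|\ge1/4$. Using (5), we obtain for all four models
$$
NV+V^*N\succeq1.9\,s\nu I,\qquad F^*F\preceq0.5\,s\nu I,\qquad \gamma^{-1}NP_c^{-1}P_c^{-*}N\preceq s\nu I .
$$
Thus (11) holds with $\Gamma=\gamma I$. A single convex problem reaches $J\le25000\,\epsilon^2$ for every $\kappa\ge100$.

## 6. Conclusions

The stability LMI of Karimi and Kammer restricts how a controller can move in the high-gain directions of a multivariable plant. At a boundary pole of deficient rank the restriction is an equality, and convergence to a stationary point can fail. For stable ill-conditioned plants it can force order $\kappa$ iterations regardless of the controller order, and order $\kappa^2$ for a fixed structure.

For mixed sensitivity with invertible weights and bounded closed-loop gains, the quadratic dependence is the exact worst case for reaching a fixed small level of stationarity. Linearizing $P(F^*F)^{-1}P^*$ removes this dependence and still requires only frequency-domain data.

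## References

[1] M. Saeki, M. Ogawa, N. Wada. Low-order $H_\infty$ controller design on the frequency domain by partial optimization. *Int. J. Robust Nonlinear Control* 20, 2010.

[2] S. Boyd, M. Hast, K. J. Åström. MIMO PID tuning via iterated LMI restriction. *Int. J. Robust Nonlinear Control* 26, 1718–1731, 2016.

[3] A. Karimi, C. Kammer. A data-driven approach to robust control of multivariable systems by convex optimization. arXiv:1610.08776; *Automatica* 85, 2017.

[4] P. Schuchert, V. Gupta, A. Karimi. Data-driven fixed-structure frequency-based $H_2$ and $H_\infty$ controller design. *Automatica* 160, 2024.

[5] P. Schuchert, A. Karimi. Achieving optimal performance with data-driven frequency-based control synthesis methods. *IEEE Control Systems Letters* 7, 3567–3572, 2023.

[6] V. Gupta, D. Martinelli, G. Ferrari-Trecate, L. Furieri, A. Karimi. Data-driven optimal distributed controller synthesis via spatial regret. arXiv:2605.02506, 2026.

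[7] L. M. Spin, T. Samuels, D. Kostić, W. P. M. H. Heemels, N. van de Wouw, R. Tóth. Iteratively convex frequency data-driven synthesis of structured MIMO controllers. arXiv:2610.19756, 2026.

[8] Q. Tran Dinh, S. Gumussoy, W. Michiels, M. Diehl. Combining convex-concave decompositions and linearization approaches for solving BMIs, with application to static output feedback. *IEEE Trans. Automatic Control* 57, 2012.

[9] D. Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821, 2026.

[10] A. A. Ahmadi, G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. *Mathematical Programming* 169, 2018.

[11] M. C. de Oliveira, J. Bernussou, J. C. Geromel. A new discrete-time robust stability condition. *Systems & Control Letters* 37, 1999.

[12] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optimization* 21, 2011.
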